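# Conditional and Structured Universal Duality in Conic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schurr, Tits and O'Leary characterized the constraint matrices for which a conic program has zero duality gap for every objective and right-hand side, and showed that this "universal duality" is generic. Their necessity proof counts a pair of infeasible problems as a gap, and their genericness results require every matrix entry to vary. We address both restrictions.

First, we give a condition, checkable by one conic program, under which the gap is zero whenever at least one problem is feasible. It is sufficient for every product of a polyhedral cone and full cones. It is also necessary, for all constraint matrices, exactly when the full factors are "curved", as second-order and semidefinite cones are.

Second, for any closed convex cone and any family $\bar A+\sum_\ell L_\ell T_\ell R_\ell$ with independent matrix parameters $T_\ell$, we give a necessary and sufficient condition for universal duality to be generic. With no parameters this is the earlier characterization, and with all entries free it yields the earlier genericness theorems. Deciding the condition is coNP-hard, but for sparsity patterns that follow the factors of a product of full cones it reduces to a Hall condition. For every such pattern, generic matrices have zero gap for all data unless both problems are infeasible.

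**Keywords.** Conic convex optimization, duality gap, universal duality, generic property, sparsity pattern.

## 1 Introduction and background

A linear program and its dual have the same optimal value unless both are infeasible. Shapiro and Nemirovski [16] showed that only polyhedral cones have this property for all constraint matrices. For any other cone, the absence of gaps depends on the matrix.

Schurr, Tits and O'Leary [15] say that *universal duality* holds for a matrix $A$ and a full cone $K$ if the gap vanishes for every objective and right-hand side. Their main theorem states that this happens exactly when $\mathcal N(A)\cap K=\{0\}$, or $A$ is onto and $\mathcal N(A)$ meets the interior of $K$. They also prove that the property is generic among all matrices and can be checked with one conic program.

Two questions remain. First, when their condition fails, the gap they exhibit is between two infeasible problems, which occurs in linear programming too. Which matrices give the duality theory of a linear program? We call this *conditional* universal duality. Second, constraint matrices usually have fixed entries and prescribed zeros. Such families have measure zero, so the genericness theorems do not apply, as noted in [15, Section 6]. In which families is universal duality generic?

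Theorem 3.5 answers the first question for products of a polyhedral cone and curved cones (Definition 3.2). Theorem 3.6 shows that its criterion is not necessary once any factor fails to be curved. Theorem 4.5 answers the second question for all closed convex cones and all families with independent parameter blocks, and contains Theorems 3.8, 3.10 and 4.4–4.7 of [15]. Theorem 4.8 joins the two parts: for sparsity patterns that follow the factors of the cone, conditional universal duality is always generic, although universal duality may fail on an open set.

Related work fixes more data or imposes less structure. Pataki characterizes semidefinite systems that have strong duality for all objectives at a fixed right-hand side [11], and two-variable semidefinite programs with a gap [12]. Sufficient conditions for strong duality are treated in [1]. Genericness results for unstructured matrices appear in [3, 5], and quantitative ones in [2].

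We use several earlier ideas. The partition of blocks in Section 3 is a special case of the Goldman–Tucker type partition of Peña and Roshchina [13], and Lemma 3.4 is close to Pataki's necessary conditions for closedness [10]. The parameterization in Section 4 is that of Lewis's structured distance to ill-posedness [7]. Critical sets are a conic version of the rank conditions of structural controllability and mixed matrices [4, 8, 9]. Lemma 4.2 uses a covering argument of the kind applied to monotone operators in [17].

Section 2 fixes notation. Section 3 characterizes conditional universal duality, and Section 4 treats structured families. Section 5 concerns verification, Section 6 gives an application, and Section 7 concludes. One proof is deferred to the appendix.

## 2 Notation and preliminaries

Spaces carry their standard inner products. We write $\mathcal N(A)$, $A^*$, $K^*$ and $\operatorname{ri}$ for nullspace, adjoint, dual cone and relative interior, and $[N]=\{1,\dots,N\}$. A closed convex cone is *full* if it has nonempty interior and contains no line. Standard facts of convex analysis are taken from [14].

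For $A\in\mathbb R^{m\times n}$ and a closed convex cone $K\subseteq\mathbb R^n$, consider

$$u_P=\inf\{\langle f,x\rangle \mid Ax=b,\ x\in K\},\tag{1}$$

$$u_D=\sup\{\langle b,y\rangle \mid f-A^*y\in K^*\}.\tag{2}$$

*Universal duality* holds for $(A,K)$ if $u_P=u_D$ for all $b$ and $f$. Write $v_f(b)$ for $u_P$. The conjugate of the convex function $v_f$ is the indicator function of the feasible set of (2). Hence $u_D=v_f^{**}(b)$.

We do not assume that $K$ is full. This lets us cover the constraints $Ax=b$, $Cx-d\in K$, by using the matrix $\left[\begin{smallmatrix}A&0\\ C&-I\end{smallmatrix}\right]$ and the cone $\mathbb R^n\times K$, as in [15, Theorem 3.10].

The following lemma is the main theorem of [15], restated. We include its short proof because we need it for cones that are not full.

**Lemma 2.1.** *Universal duality fails for $(A,K)$ if and only if there are nonzero $x$ and $y$ with*

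$$x\in K,\qquad Ax=0,\qquad A^*y\in K^*.\tag{3}$$

*Proof.* If both exist, (1) and (2) are infeasible for $b=-y$ and $f=-x$. If there is no such $y$, then $A(K)=\mathbb R^m$, so $v_f$ is finite everywhere or identically $-\infty$. If there is no such $x$, then $\|Ax\|\ge c\|x\|$ on $K$ for some $c>0$, so $v_f$ is proper and lower semicontinuous. In these cases $v_f=v_f^{**}$. ■

A subset of a Euclidean space is *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. In dimension zero, only the empty set is thin. A thin set is both Lebesgue null and meager. A property is *generic* if it holds outside a thin set.

## 3 Universal duality in conic optimization

### 3.1 Conditional universal duality

**Definition 3.1.** *Conditional universal duality* holds for $(A,K)$ if $u_P=u_D$ for every $b$ and $f$ such that at least one of (1) and (2) is feasible.

**Definition 3.2.** A full cone $K\subset\mathbb R^d$ is *curved* if every face $F$ other than $\{0\}$ and $K$ satisfies
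$$\dim F+\dim(K^*\cap F^\perp)<d.$$

The cone of positive semidefinite matrices of order $k$ is curved, since for a face of rank $r$ the two sides differ by $r(k-r)$. If $d\ge3$ and all nonzero proper faces of $K$ and $K^*$ are rays, then $K$ is curved. This covers the $p$-order cones with $1<p<\infty$. The exponential cone has a facet and is not curved.

Consider now a product

$$K=K_0\times K_1\times\dots\times K_q,\qquad K_0\text{ polyhedral},\quad K_1,\dots,K_q\text{ full},\tag{4}$$

where $K_0$ may be absent. Write $x=(x_0,\dots,x_q)$ accordingly, and define:

> **Property $\mathrm P_{\mathrm b}(A,K)$:** for each $j\ge1$, either $x_j=0$ for all $x\in\mathcal N(A)\cap K$, or $x_j\in\operatorname{int}K_j$ for some $x\in\mathcal N(A)\cap K$.

The alternative may be resolved differently in different blocks, and nothing is required of $K_0$. We need two lemmas.

**Lemma 3.3.** *Conditional universal duality holds if and only if $v_f$ is lower semicontinuous for every $f$. In that case $K+\mathcal N(A)$ and $K^*+\operatorname{Range}(A^*)$ are closed.*

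*Proof.* Let $v_f$ be lower semicontinuous. If it is proper, then $v_f=v_f^{**}$. Otherwise it takes the value $-\infty$ and no finite value [14, Corollary 7.2.1]. Then (2) is infeasible, and $u_P=-\infty$ whenever (1) is feasible.

Conversely, assume conditional universal duality. If (2) is feasible, $v_f=v_f^{**}$ is lower semicontinuous. Taking $f=0$ shows that $A(K)$ is closed, and hence so is $K+\mathcal N(A)$. If (2) is infeasible, $v_f$ equals $-\infty$ on $A(K)$ and $+\infty$ elsewhere, so it is again lower semicontinuous.

Finally, let $f$ lie in the closure of $K^*+\operatorname{Range}(A^*)$. Then $v_f(0)=0$, so (2) is feasible. Thus that cone is closed. ■

To prove that $v_f$ is lower semicontinuous, it suffices to show that

$$x^k\in K,\quad Ax^k\to b,\quad \langle f,x^k\rangle\le\gamma\quad\Longrightarrow\quad v_f(b)\le\gamma.\tag{5}$$

**Lemma 3.4.** *Let $K$ be a closed convex cone and $\mathcal N$ a subspace. Let $F$ be the smallest face of $K$ containing $K\cap\mathcal N$, and $G$ the smallest face of $K^*$ containing $K^*\cap\mathcal N^\perp$. If $K+\mathcal N$ and $K^*+\mathcal N^\perp$ are closed, then $\operatorname{span}F=G^\perp$.*

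*Proof.* The subspace $\mathcal N$ meets $\operatorname{ri}F$, and $\mathcal N^\perp$ meets $\operatorname{ri}G$. Hence $F\perp G$.

By closedness, $K+\mathcal N=(K^*\cap\mathcal N^\perp)^*\supseteq G^\perp$. Given $z\in G^\perp$, write $z=x+\nu$ and $-z=x'+\nu'$ with $x,x'\in K$ and $\nu,\nu'\in\mathcal N$. Then $x+x'\in K\cap\mathcal N$, so $x\in F$. Thus $G^\perp\subseteq F+\mathcal N$.

By symmetry, $F^\perp\subseteq G+\mathcal N^\perp$. Taking orthogonal complements gives $G^\perp\cap\mathcal N\subseteq\operatorname{span}F$. In the decomposition above, $\nu=z-x$ lies in $G^\perp\cap\mathcal N$. Hence $z\in\operatorname{span}F$. ■

**Theorem 3.5.** *Let $K$ be as in (4).*

(a) *Property $\mathrm P_{\mathrm b}(A,K)$ implies conditional universal duality.*

(b) *If $K_1,\dots,K_q$ are curved, conditional universal duality implies property $\mathrm P_{\mathrm b}(A,K)$.*

*Proof.* (a) Write $K_0$ as a linear image of a nonnegative orthant and substitute for $x_0$. This preserves the value functions and property $\mathrm P_{\mathrm b}$. The alternative in $\mathrm P_{\mathrm b}$ is automatic for a factor $\mathbb R_+$, so we may assume that $K_0$ is absent.

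Split $K=K'\times K''$, $x=(x',x'')$ and $A=[A'\ A'']$, where $K''$ collects the blocks on which $\mathcal N(A)\cap K$ vanishes. Adding points of $\mathcal N(A)\cap K$ gives a point of $\mathcal N(A')\cap\operatorname{int}K'$. Hence $A'(K')$ is the subspace $\Lambda=\operatorname{Range}(A')$. Choose preimages in $K'$ of a basis of $\Lambda$ and of its negative. This yields $c>0$ such that

$$\text{every }\lambda\in\Lambda\text{ equals }A'z\text{ for some }z\in K'\text{ with }\|z\|\le c\|\lambda\|.\tag{6}$$

If $x''\in K''$ and $A''x''\in\Lambda$, then $x''$ extends to a point of $\mathcal N(A)\cap K$, so $x''=0$. By compactness, there is $c'$ such that

$$\|x''\|\le c'\operatorname{dist}(A''x'',\Lambda)\qquad\text{for }x''\in K''.\tag{7}$$

Let $x^k=(\xi^k,\eta^k)\in K'\times K''$ be as in (5). By (7), $\eta^k$ is bounded, and we may assume $\eta^k\to\eta$. Then
$$\lambda^k=b-A''\eta-A'\xi^k\to0 .$$
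Since $\Lambda$ is closed, $b-A''\eta\in\Lambda$, and so $\lambda^k\in\Lambda$. By (6), $\lambda^k=A'z^k$ with $z^k\in K'$ and $z^k\to0$. The points $(\xi^k+z^k,\eta)$ are feasible for (1), with objective value at most $\gamma+o(1)$. This proves (5), and Lemma 3.3 applies.

(b) Apply Lemmas 3.3 and 3.4 with $\mathcal N=\mathcal N(A)$. The faces $F$ and $G$ are products of faces $F_j$ of $K_j$ and $G_j$ of $K_j^*$. Since $\operatorname{span}F=G^\perp$, we have $\operatorname{span}F_j=G_j^\perp$ in each block. For $j\ge1$, curvedness forces $F_j=\{0\}$ or $F_j=K_j$. As $\mathcal N(A)\cap K$ lies in $F$ and meets $\operatorname{ri}F$, property $\mathrm P_{\mathrm b}$ follows. ■

For a single curved cone, the theorem says that the condition of [15], without the requirement that $A$ be onto, stays necessary when pairs of infeasible problems are disregarded. For products, it covers matrices that the condition of [15] rejects.

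### 3.2 Curvedness cannot be weakened

**Theorem 3.6.** *Let $K$ be as in (4). If some $K_j$ with $j\ge1$ is not curved, there is a matrix $A$ for which conditional universal duality holds and $\mathrm P_{\mathrm b}(A,K)$ fails.*

*Proof.* It suffices to treat $K=K_j$ and extend $A$ by zero to the other blocks. The extension either leaves $v_f$ unchanged or makes it $-\infty$ on the closed set $A(K)$.

Choose a face $F\ne\{0\},K$ such that $U=\operatorname{span}F$ and the span of $G=K^*\cap F^\perp$ are orthogonal complements. Take $x^\circ\in\operatorname{ri}F$ and $s^\circ\in\operatorname{ri}G$. Let $\Pi$ be the orthogonal projection onto $U\cap(x^\circ)^\perp$, and put
$$Ax=(\Pi x,\langle s^\circ,x\rangle).$$

Every $x\in K$ has the form $\tau x^\circ+\Pi x+w$ with $w\in U^\perp$. The vector $w$ is nonnegative on $G$, and $s^\circ$ is interior to $G$ in $U^\perp$. Hence $\|w\|\le c\langle s^\circ,x\rangle$ for a constant $c$. It follows that $\mathcal N(A)\cap K=\mathbb R_+x^\circ$, so $\mathrm P_{\mathrm b}$ fails.

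We verify (5). Write $b=(b',\beta)$ and $\beta_k=\langle s^\circ,x^k\rangle\to\beta\ge0$.

Suppose $\beta>0$. The vectors $e^k=b'-(\beta/\beta_k)\Pi x^k$ lie in $U$ and tend to zero. Thus $\delta_kx^\circ+e^k\in F$ for suitable $\delta_k\to0$. The points $(\beta/\beta_k)x^k+\delta_kx^\circ+e^k$ are feasible, with objective value at most $\gamma+o(1)$.

Suppose $\beta=0$. Then $x^k=\tau_kx^\circ+b'+o(1)$. If $\tau_k$ has a bounded subsequence, a limit point of $x^k$ proves (5). Otherwise $\tau_k\to+\infty$, because $-x^\circ\notin K$. For large $k$, the point $\tau_kx^\circ+b'$ then lies in $F$, is feasible, and has objective value at most $\gamma+o(1)$. ■

## 4 Generic properties of universal duality

### 4.1 Structured families and critical sets

A *structured family* is a map

$$A(T)=\bar A+\sum_{\ell=1}^N L_\ell T_\ell R_\ell,\qquad T=(T_1,\dots,T_N)\in\mathcal T=\prod_{\ell=1}^N\mathbb R^{m_\ell\times n_\ell},\tag{8}$$

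with $\bar A$, $L_\ell$ and $R_\ell$ fixed and $N\ge0$. Any division of the entries of a matrix into fixed and free ones has this form. In Sections 4.1 and 4.2, $K$ is an arbitrary closed convex cone unless stated otherwise.

For $S\subseteq[N]$, define

$$Y_S=\sum_{\ell\in S}\operatorname{Range}(L_\ell),\qquad X_S=\{x\mid \bar Ax\in Y_S,\ R_\ell x=0\text{ for }\ell\notin S\},$$

and put $\operatorname{supp}x=\{\ell\mid R_\ell x\ne0\}$. Three facts follow directly:

- $X_S$ and $Y_S$ increase with $S$.
- $A(T)$ maps $X_S$ into $Y_S$, and this restriction depends only on $(T_\ell)_{\ell\in S}$.
- If $A(T)x=0$, then $x\in X_{\operatorname{supp}x}$.

**Definition 4.1.** For $J\subseteq[N]$, let $E=\operatorname{span}(K\cap X_J)$ and
$$\delta(S)=\dim(E\cap X_S)-\dim Y_S\qquad(S\subseteq J).$$
The set $J$ is *primal critical* if $\delta(J)>0$ and $\delta(S)<\delta(J)$ for all $S\subsetneq J$. A set is *dual critical* if it is primal critical for the cone $\mathbb R^m\times K^*$ and the family

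$$[A(T)^*\ \ {-I}]=[\bar A^*\ \ {-I}]+\sum_\ell R_\ell^*\,T_\ell^*\,[L_\ell^*\ \ 0].\tag{9}$$

We write $X'_S$ for the subspace $X_S$ belonging to (9). Criticality depends only on the fixed data and the cone. It does not involve $T$.

The first lemma shows that, outside a thin set, no parameter block acts on both halves of a solution of (3).

**Lemma 4.2.** *For a closed convex cone $C\subseteq\mathbb R^n$, let $Z(C)$ be the set of $T$ for which there are $x$, $y$ and $\ell$ with*
$$x\in C,\quad A(T)x=0,\quad A(T)^*y\in C^*,\quad R_\ell x\ne0,\quad L_\ell^*y\ne0 .$$
*Then $Z(C)$ is thin.*

*Proof.* Define $g(x,y)=\big((L_\ell^*y)(R_\ell x)^{\mathsf T}\big)_\ell\in\mathcal T$. Cover the open set $\{g\ne0\}$ by countably many product neighborhoods $O\times O'$, on each of which $\|g-g_0\|\le\|g_0\|/2$ for some $g_0\ne0$.

Suppose $T$ and $T'$ have witnesses $(x,y)$ and $(x',y')$ in the same neighborhood. Since $A(T')x'=0$,
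$$0\le\langle y,A(T)x'\rangle=\langle y,(A(T)-A(T'))x'\rangle=\langle g(x',y),T-T'\rangle .$$
Now $(x',y)$ also lies in $O\times O'$. Using this inequality and the one with $T$ and $T'$ exchanged, we get
$$|\langle g_0,T-T'\rangle|\le\tfrac12\|g_0\|\,\|T-T'\|.$$
So all parameters with a witness in this neighborhood lie on one Lipschitz graph over $g_0^\perp$. ■

Let $J(T)$ be the union of $\operatorname{supp}x$ over $x\in K\cap\mathcal N(A(T))$.

**Lemma 4.3.** *For $T$ outside a thin set, $J=J(T)$ has the following properties.*

(a) *$A(T)(K\cap X_J)=Y_J$. In particular, $\mathcal N(A(T))$ meets $\operatorname{ri}(K\cap X_J)$.*

(b) *If $K\cap\mathcal N(A(T))\ne\{0\}$, then $J$ is primal critical.*

*Proof.* Take $T$ outside the finitely many thin sets $Z(K\cap X_S)$, $S\subseteq[N]$. The convex cone $K\cap\mathcal N(A(T))$ lies in $X_J$. It is not covered by finitely many proper subspaces of its span, so it contains a point $x^\circ$ with $\operatorname{supp}x^\circ=J$.

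(a) Put $C=K\cap X_J$. If $A(T)C\ne Y_J$, some nonzero $y\in Y_J$ is nonnegative on $A(T)C$. A nonzero vector of $Y_J$ satisfies $L_\ell^*y\ne0$ for some $\ell\in J$. Then $(x^\circ,y)$ shows that $T\in Z(C)$, a contradiction. The second claim follows from $A(T)(\operatorname{ri}C)=\operatorname{ri}(A(T)C)$.

(b) By (a), $E\cap\mathcal N(A(T))$ has dimension $\delta(J)$. It contains $K\cap\mathcal N(A(T))$, so $\delta(J)>0$. For $S\subsetneq J$, the subspace $E\cap X_S\cap\mathcal N(A(T))$ has dimension at least $\delta(S)$ and does not contain $x^\circ$. Hence $\delta(S)<\delta(J)$. ■

The converse is proved in the appendix.

**Lemma 4.4.** *Let $J$ be primal critical. There is a nonempty open set of $(T_\ell)_{\ell\in J}$ on which $\mathcal N(A(T))$ contains a nonzero point of $\operatorname{ri}(K\cap X_J)$, whatever the values of the other parameters.*

### 4.2 A criterion for genericness

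**Theorem 4.5.** *Let $K$ be a closed convex cone and $A(\cdot)$ a structured family.*

(a) *If some primal critical set is disjoint from some dual critical set, then universal duality fails for $(A(T),K)$ on a nonempty open subset of $\mathcal T$.*

(b) *Otherwise it fails only on a closed thin set. In particular, it holds on an open dense set of full measure.*

*Proof.* (a) Let $J$ and $J'$ be the disjoint sets. Apply Lemma 4.4 to (8) with $J$, and to (9) with $J'$. The two open conditions involve different parameters, so they hold together on a nonempty open set. There we obtain a nonzero $x\in K\cap\mathcal N(A(T))$, and a nonzero $(y,w)$ with $w=A(T)^*y\in K^*$. Necessarily $y\ne0$, and Lemma 2.1 applies.

(b) The failure set is closed, as one sees by taking limits of unit vectors in (3). Let $T$ be a point of it lying outside $Z(K)$ and outside the exceptional sets of Lemma 4.3 for (8) and (9). Let $J'(T)$ be the analogue of $J(T)$ for (9). By Lemmas 2.1 and 4.3, $J(T)$ is primal critical and $J'(T)$ is dual critical. A common index of these sets would put $T$ in $Z(K)$, so they are disjoint. This contradicts the hypothesis. Hence the failure set is thin. ■

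If $N=0$, the empty set is primal critical exactly when a nonzero $x$ as in (3) exists, and dual critical exactly when a nonzero $y$ exists. Theorem 4.5 is then the main theorem of [15].

If all entries of $A$ are free, or all entries of $A$ and $C$ in the general form, we may take $N=1$. The empty set is then neither primal nor dual critical, so case (b) applies. This gives [15, Theorems 4.4–4.7].

**Corollary 4.6.** *Let $K$ be a curved cone. Suppose there are disjoint sets $J$ and $J'$, primal and dual critical respectively, such that $(\mathbb R^m\times K^*)\cap X'_{J'}$ contains a point $(y,w)$ with $w\ne0$. Then conditional universal duality fails on a nonempty open subset of $\mathcal T$. Otherwise it is generic.*

*Proof.* By Theorem 3.5 and separation, conditional universal duality fails exactly when (3) has a solution with $x\ne0$ and $A^*y\ne0$. Repeat the proof of Theorem 4.5. In part (a), every relative interior point of $(\mathbb R^m\times K^*)\cap X'_{J'}$ has $w\ne0$, because $K^*$ is pointed. In part (b), the point $(y,A(T)^*y)$ lies in $X'_{J'(T)}$. ■

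**Remark 4.7.** Theorem 4.5 shows that metric and topological genericness coincide for structured families. This is false for general affine families. Let
$$A(t)=\begin{bmatrix}t&-1&0\\0&t&-1\end{bmatrix},$$
in which the parameter is repeated. Let $K$ be generated by the vectors $(1,t,t^2)$, with $t$ in a compact nowhere dense set $\Theta$ of positive measure. The nullspace is spanned by $(1,t,t^2)$, so it meets $K$ nontrivially exactly when $t\in\Theta$. Also $A(t)^*(t,-1)=(t^2,-2t,1)\in K^*$ for every $t$. Thus the failure set is $\Theta$.

### 4.3 Block sparsity patterns

**Theorem 4.8.** *Let $K$ be as in (4). Fix a matrix $A_0$ and nonzero subspaces $W_1,\dots,W_q\subseteq\mathbb R^m$. Conditional universal duality is generic among the matrices $[A_0\ A_1\ \cdots\ A_q]$ with $\operatorname{Range}(A_j)\subseteq W_j$ for $j\ge1$.*

*Proof.* Use (8) with $N=q$, $\bar A=[A_0\ 0\ \cdots\ 0]$ and $R_jx=x_j$, where the columns of $L_j$ form an orthonormal basis of $W_j$. Then $K\cap X_J$ is the product of a polyhedral cone, the cones $K_j$ for $j\in J$, and $\{0\}$ in the remaining blocks.

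For generic $T$, Lemma 4.3(a) gives a point of $K\cap\mathcal N(A(T))$ with $x_j\in\operatorname{int}K_j$ for all $j\in J(T)$. For the other $j\ge1$, all points of this cone have $x_j=0$, by the definition of $J(T)$. So $\mathrm P_{\mathrm b}$ holds, and Theorem 3.5(a) applies. ■

Curvedness is not needed here, but the pattern must follow the factors of $K$. For example, take the single constraint $tX_{11}=b$ on positive semidefinite matrices $X$ of order two. Property $\mathrm P_{\mathrm b}$, and hence conditional universal duality, fails for all $t\ne0$.

For universal duality itself, Theorem 4.5 becomes combinatorial. Split the columns into blocks of sizes $d_1,\dots,d_q$. A *block pattern* assigns to block $j$ a nonempty set $\Gamma(j)\subseteq[m]$ of rows. The block is free in these rows and zero in the others. For $B\subseteq[q]$, put $\Gamma(B)=\bigcup_{j\in B}\Gamma(j)$ and $d(B)=\sum_{j\in B}d_j$.

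**Theorem 4.9.** *For a block pattern, the following statements are equivalent.*

(a) *Universal duality is generic for every closed convex cone in $\mathbb R^n$.*

(b) *It is generic for some product $K_1\times\dots\times K_q$ of full cones $K_j\subset\mathbb R^{d_j}$.*

(c) *$d(B)\le|\Gamma(B)|$ for every $B\subseteq[q]$ with $\Gamma(B)\ne[m]$.*

*Proof.* Parameterize as in Theorem 4.8, with $\bar A=0$. Then $\dim X_S=d(S)$ and $\dim Y_S=|\Gamma(S)|$. Clearly (a) implies (b).

(b)⇒(c). Suppose (c) fails, and let $B$ be a minimal violating set. For the product cone, $\delta(S)=d(S)-|\Gamma(S)|\le0<\delta(B)$ for all $S\subsetneq B$. So $B$ is primal critical. By Lemma 4.4, a nonzero $x$ as in (3) exists on an open set of $(A_j)_{j\in B}$.

Choose a row $i\notin\Gamma(B)$. Require row $i$ of $A_j$ to lie in $\operatorname{int}K_j^*$ whenever $i\in\Gamma(j)$. This is a nonempty open condition on blocks outside $B$. Under it, the $i$th coordinate vector serves as $y$ in (3). Hence (b) fails.

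(c)⇒(a). Suppose $J$ and $J'$ are disjoint and are primal and dual critical for some cone. Lemma 4.4, applied to (9), gives a nonzero $y$ with $L_j^*y=0$ for $j\notin J'$. Thus $y$ vanishes on $\Gamma(J)$, and $\Gamma(J)\ne[m]$. By (c), $\delta(J)\le d(J)-|\Gamma(J)|\le0$, a contradiction. Now apply Theorem 4.5. ■

When all $d_j=1$ and $m\le n$, condition (c) says that any $k\ge1$ rows together have free entries in at least $n-m+k$ columns. Each row then needs $n-m+1$ free entries, and the band $i\le j\le i+n-m$ satisfies the condition. So the sparsest such patterns that make universal duality generic for every cone have exactly $m(n-m+1)$ free entries.

## 5 Verifying universal duality

Like the condition of [15], property $\mathrm P_{\mathrm b}$ can be read off from one conic program.

**Theorem 5.1.** *Let $K$ be as in (4), and choose $e_j\in\operatorname{int}K_j$ and $e_j^*\in\operatorname{int}K_j^*$ for $j\ge1$. The program*
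$$\max\Big\{\sum_{j=1}^q(r_j+t_j)\ \Big|\ Ax=0,\ x\in K,\ x_j-r_je_j\in K_j,\ \langle e_j^*,x_j\rangle\ge t_j,\ 0\le r_j,t_j\le1\Big\}$$
*has an optimal solution, and its $(r,t)$ part is unique. Property $\mathrm P_{\mathrm b}(A,K)$ holds if and only if $r=t$ at the optimum.*

*Proof.* The variable $r_j$ can be positive exactly when some $x\in\mathcal N(A)\cap K$ has $x_j\in\operatorname{int}K_j$. The variable $t_j$ can be positive exactly when some such $x$ has $x_j\ne0$. A large multiple of a sum of such points allows all these variables to equal one simultaneously. The remaining variables are forced to be zero. ■

Condition (c) of Theorem 4.9 can be checked with $m$ maximum flow computations: for each row $i$, test Hall's condition on the blocks $j$ with $i\notin\Gamma(j)$. Once fixed nonzero entries are allowed, no polynomial test exists unless P = NP.

**Theorem 5.2.** *It is coNP-hard to decide whether universal duality is generic for the nonnegative orthant and a matrix whose entries are either fixed integers or independent parameters.*

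*Proof.* Let $S_1,\dots,S_r\subseteq[N]$ have at least two elements each. A *transversal* is a set meeting every $S_k$. Deciding whether two disjoint transversals exist is the NP-complete set splitting problem [6, SP4]. Define $H\in\mathbb Z^{r\times N}$ by
$$(Hz)_k=N\sum_{\ell\in S_k}z_\ell-\sum_{\ell=1}^Nz_\ell,$$
and let $C=\{z\ge0\mid Hz\ge0\}$. The support of each nonzero $z\in C$ is a transversal, and the indicator vector of each transversal lies in $C$. Also $H\mathbf 1>0$. Put
$$A(t)=\begin{bmatrix}H&-I&0&0\\ \operatorname{diag}(t)&0&I&H^{\mathsf T}\end{bmatrix}.$$
For $x=(z,z',\xi,\xi')\ge0$ and $y=(\eta,w)$, system (3) reads
$$z'=Hz,\qquad \operatorname{diag}(t)z+\xi+H^{\mathsf T}\xi'=0,$$
$$w\in C,\qquad \eta\le0,\qquad H^{\mathsf T}\eta+\operatorname{diag}(t)w\ge0.$$
Pairing the last relation in each line with $\mathbf 1$ shows that $z=0$ forces $x=0$, and $w=0$ forces $y=0$.

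If universal duality is not generic, it fails at some $t\notin Z(K)$, where $K$ is the orthant. Then $z$ and $w$ are nonzero points of $C$ with disjoint supports, which gives two disjoint transversals.

Conversely, let $z$ and $w$ be indicator vectors of disjoint transversals. Consider the open set where $t_\ell<0$ if $z_\ell=1$, and $t_\ell>0$ if $w_\ell=1$. On it, $x=(z,Hz,-\operatorname{diag}(t)z,0)$ and $y=(0,w)$ solve (3). ■

## 6 An application of universal duality

Consider a two-stage conic program with first-stage variable $x_1$ and at least two scenarios $k=2,\dots,q$:
$$\inf\Big\{\sum_{k=1}^q\langle f_k,x_k\rangle\ \Big|\ D_1x_1=b_1,\ \ B_kx_1+D_kx_k=b_k\ (k\ge2),\ \ x_k\in K_k\ (k\ge1)\Big\}.$$
Here $K_k\subset\mathbb R^{d_k}$ is any full cone and $b_k\in\mathbb R^{m_k}$, with $m_k\ge1$. We regard the entries of all $B_k$ and $D_k$ as independent parameters. In particular, the recourse matrix $D_k$ varies with the scenario.

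**Theorem 6.1.** *In this family, conditional universal duality is generic. Universal duality is generic if $d_k\le m_k$ for all $k\ge2$. Otherwise it fails on a nonempty open set.*

*Proof.* The first claim follows from Theorem 4.8. The first block meets every row, and the scenario blocks meet pairwise disjoint proper sets of rows. So condition (c) of Theorem 4.9 reduces to $d_k\le m_k$ for $k\ge2$. The remaining claims follow from Theorems 4.9 and 4.5. ■

A recourse problem normally has more variables than equations. The condition of [15] then rejects an open set of models. Nevertheless, almost every model has zero gap for all costs and right-hand sides, unless both it and its dual are infeasible.

## 7 Conclusions

We characterized the matrices that have no duality gap when one problem is feasible, for products of polyhedral and curved cones. We also characterized the structured families in which universal duality is generic, for all closed convex cones. Together these arguments show that sparsity following the factors of the cone generically preserves the zero-gap property of linear programming.

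Two problems remain open here. For cones that are not curved, we have a sufficient condition for conditional universal duality (Theorem 3.5(a)) and a necessary one (Lemmas 3.3 and 3.4), but no characterization. For families with repeated parameters, Remark 4.7 shows that a genericness criterion must take a different form.

## A Appendix: Proof of Lemma 4.4

If $J=\emptyset$, the nonzero cone $K\cap X_\emptyset$ lies in $\mathcal N(A(T))$ for all $T$, and the claim holds. Assume $J\ne\emptyset$. We restrict $A(T)$ to $E=\operatorname{span}(K\cap X_J)$. It then maps into $Y_J$ and depends only on parameters in $\mathcal T_J=\prod_{\ell\in J}\mathbb R^{m_\ell\times n_\ell}$.

We first find a pair $(x^1,T^1)$ with $x^1\in E$ and

$$\operatorname{supp}x^1=J,\qquad A(T^1)x^1=0,\qquad A(T^1)E=Y_J.\tag{A-1}$$

For $S\subseteq J$, let $O_S=\{x\in E\cap X_S\mid\operatorname{supp}x=S\}$, which is open in $E\cap X_S$. For $x\in O_S$, the affine map $T\mapsto A(T)x$ is onto $Y_S$. Hence
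$$M_S=\{(x,T)\in O_S\times\mathcal T_J\mid A(T)x=0\}$$
is empty or a smooth manifold of dimension $\dim\mathcal T_J+\delta(S)$.

By Sard's theorem, some $T^1$ is a regular value of all the projections $M_S\to\mathcal T_J$. The fiber of $M_S$ over $T^1$ is empty or a manifold of dimension $\delta(S)$. These fibers partition $E\cap\mathcal N(A(T^1))$, a subspace of dimension at least $\delta(J)$. Since $\delta(S)<\delta(J)$ for $S\ne J$, the fiber of $M_J$ contains a point $x^1$.

Regularity at $(x^1,T^1)$ means that for every $\Delta\in\mathcal T_J$ there is $\xi\in E$ with
$$A(T^1)\xi+\sum_{\ell\in J}L_\ell\Delta_\ell R_\ell x^1=0 .$$
The sum ranges over all of $Y_J$, which gives (A-1).

Next we move $x^1$ into the cone. Using a linear right inverse of $(z_\ell)\mapsto\sum_{\ell\in J}L_\ell z_\ell$, choose linear maps $z_\ell$ on $E$ such that
$$\sum_{\ell\in J}L_\ell z_\ell(x)=-A(T^1)x,\qquad z_\ell(x^1)=0 .$$
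For $x\in O_J$, set
$$T_\ell(x)=T^1_\ell+\frac{z_\ell(x)(R_\ell x)^{\mathsf T}}{\|R_\ell x\|^2}\qquad(\ell\in J).$$
Then $T(\cdot)$ is rational, $T(x^1)=T^1$, and $A(T(x))x=0$.

By (A-1), some minor of order $\dim Y_J$ of the map $A(T(x)):E\to Y_J$ is nonzero at $x^1$. This minor is a rational function of $x$, so it is nonzero on a dense subset of $E$. The set $\operatorname{ri}(K\cap X_J)$ is nonempty and open in $E$. It therefore contains some $x\in O_J$ with $A(T(x))E=Y_J$, and $x\ne0$ because $J\ne\emptyset$.

For $T$ near $T(x)$, the map $A(T):E\to Y_J$ is still onto. The orthogonal projection of $x$ onto its nullspace thus depends continuously on $T$. This projection remains nonzero and in $\operatorname{ri}(K\cap X_J)$ on a neighborhood of $T(x)$. ■

## References

[1] T. Ajayi, A. Gupte, A. Khademi, and A. Schaefer. On strong duality, theorems of the alternative, and projections in conic optimization. arXiv:2009.06550, 2020.

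[2] D. Amelunxen and P. Bürgisser. Probabilistic analysis of the Grassmann condition number. *Found. Comput. Math.*, 15, 2015.

[3] J. M. Borwein and W. B. Moors. Stability of closedness of convex cones under linear mappings. *J. Convex Anal.*, 16, 2009.

[4] J. P. Corfmat and A. S. Morse. Structurally controllable and structurally canonical systems. *IEEE Trans. Automat. Control*, 21, 1976.

[5] M. Dür, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming—a tour d'horizon. *Math. Oper. Res.*, 42, 2017.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] A. S. Lewis. The structured distance to ill-posedness for conic systems. *Math. Oper. Res.*, 29, 2004.

[8] C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control*, 19, 1974.

[9] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[10] G. Pataki. On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.*, 32, 2007.

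[11] G. Pataki. Bad semidefinite programs: they all look the same. *SIAM J. Optim.*, 27, 2017.

[12] G. Pataki. On positive duality gaps in semidefinite programming. arXiv:1812.11796.

[13] J. Peña and V. Roshchina. A complementarity partition theorem for multifold conic systems. *Math. Program.*, 142, 2013.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] S. P. Schurr, A. L. Tits, and D. P. O'Leary. Universal duality in conic convex optimization. *Math. Program.*, 109, 2007. Numbering follows the revision of April 18, 2005.

[16] A. Shapiro and A. Nemirovski. Duality of linear conic problems. Preprint, Georgia Institute of Technology, 2003.

[17] L. Zajíček. On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.*, 19, 1978.
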